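# Repeating examples in a fixed order can undo feedback alignment in linear networks

Claude

*Autonomous unpublished manuscript*

**Feedback alignment trains a network through fixed random feedback weights $B$. Its success is usually credited to the forward weights $W$ lining up with $B^T$. Here we show that whether this alignment lasts can depend solely on the order of the training examples. We study linear networks with one hidden layer, in which $B$ and the least-squares map have rank equal to the number of outputs. In one pass through the data the residual errors trace a closed loop, whose signed areas form an antisymmetric matrix $\Omega$. With two or more outputs, $\Omega\neq0$ for almost every data set that has at least two more examples than input dimensions. For continuous plasticity, zero initial weights, a fixed order and learning rate $\eta/\sqrt k$ in pass $k$, we prove that the network's map converges to the least-squares map while $W=\eta^2(\log k)\,\Omega B^T+O((\log k)^{3/4})$. The angle between $W$ and $B^T$ therefore tends to 90° whenever $\Omega\ne0$. If the same examples are reshuffled on every pass, the weights converge almost surely to an aligned solution. Weaker forms of the loss hold for small constant learning rates and small initial weights, including, when $\Omega$ is invertible, for one discrete update per example.**

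Backpropagation sends errors to hidden neurons through the transpose of the forward weights. Lillicrap, Cownden, Tweed and Akerman found that a fixed random matrix can take its place, because the forward weights adapt to the feedback [1]. Their analysis of linear networks averages over the training set and rests on a conserved quantity, $BW+W^TB^T-AA^T$, where $A$ holds the input weights. From zero initial weights, this law makes the symmetric part of $BW$ positive semidefinite. It places no limit on the antisymmetric part.

Later theory has mostly asked how alignment arises and whether the error converges. Convergence of the averaged dynamics has been extended to other initial weights and to some deeper linear networks [2,3]. Refinetti et al. expressed the weights as iterated sums of past errors and showed how the data shape alignment [4]. Robertson and Koyejo found a conservation law for rectified units, and used it to show that suitably initialized single-output networks remain aligned [5]. Alignment increases monotonically in a variant of the algorithm, although in the original it can dip [6], and it has been interpreted as a stability condition [7]. It may fail to develop in very wide networks [8], and it stalls in deep convolutional ones [9].

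A different question appears to have been left open. An animal meets its examples in sequence, and often in the same sequence many times. Does the sequence matter for alignment? One would expect it to become irrelevant at small learning rates, since that is the limit in which averaging is justified.

We find that it does not. In linear networks with one hidden layer, the order of the examples drives exactly the part of $BW$ that the conservation law leaves free. The drive is of second order in the learning rate, but it accumulates and eventually dominates the forward weights. To our knowledge, this is the first proof that feedback alignment can permanently lose its alignment on a fixed task that it continues to solve.

## Results

**The errors of one epoch enclose an area.** Consider a network with output $WAx$, trained on examples $(x_1,y_1),\dots,(x_m,y_m)$ under the rank assumptions in Methods. While an example is shown in epoch $k$, its error $e=y-WAx$ changes the weights according to

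$$\dot A=\eta_k\,Bex^T,\qquad \dot W=\eta_k\,ex^TA^T. \tag{1}$$

Let $T$ be the least-squares map, $r_i=y_i-Tx_i$ the residuals, and $U_i=r_ix_i^T$. The normal equations say that $\sum_iU_i=0$. Each column of the partial sums of the $U_i$ therefore traces a closed polygon in output space. The total signed areas of these polygons, in the planes spanned by pairs of outputs, are the entries of

$$\Omega=\tfrac12\sum_{j<i}(x_i^Tx_j)\,(r_ir_j^T-r_jr_i^T). \tag{2}$$

This matrix depends only on the data and their order, and reversing the order changes its sign. It is the antisymmetric part of one epoch's contribution, at a solution, to the iterated sums of ref. 4.

The area vanishes if there is a single output. It also vanishes if the targets are exactly linear, as in the linear experiments of ref. 1. With several outputs and enough examples, it is non-zero for almost every data set (Supplementary Note 7).

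**A fixed order turns the forward weights through 90°.** Suppose that plasticity is continuous, as in equation (1), and that $\eta_k=\eta/\sqrt k$ for any $\eta>0$. Start from zero weights, or from perfect alignment, $W=B^T$ and $A=0$. If the order is fixed, then $WA\to T$ and

$$W_k=\eta^2(\log k)\,\Omega B^T+O\big((\log k)^{3/4}\big) \tag{3}$$

(Theorem 1). Because $\Omega$ is antisymmetric, $\Omega B^T$ is orthogonal to $B^T$. Any non-zero area thus sends the angle between forward and feedback weights to 90°.

Two controls isolate the cause. If the examples are reshuffled in each epoch, with nothing else changed, the weights converge almost surely to an aligned solution. They also converge to one, in any order, if $\eta_k=\eta k^{-\alpha}$ with $1/2<\alpha<1$.

The loss has a cost that the training error does not reveal. If $\Omega$ is invertible and the weights start at zero, then $\|A_k\|=O(1/\log k)$, so the hidden layer falls silent. Every mode of the linearized batch error dynamics then decays at a rate $O(1/\log^2k)$ per unit learning rate. The network keeps its solution but becomes arbitrarily slow to settle after a small change of task.

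**Alignment is also lost at constant learning rates.** Suppose that plasticity is continuous and $\Omega\ne0$. For a small enough constant learning rate and any small enough initial weights, the angle is as close to 90° as we like in all but an arbitrarily small long-run fraction of epochs (Theorem 2). The averaged dynamics from zero weights end at an acute angle, so the limits of slow learning and long training do not commute.

Discrete updates break the conservation law, and our result for them is weaker. Assume that $\Omega$ is invertible and that the learning rate and initial weights are small. Then, even with one update per example, the network reaches a near-solution at which $WB$ has an eigenvalue with argument as close to 90° as we like (Theorem 3). With $W$ frozen, the feedback would mainly rotate the corresponding error instead of reducing it.

**Why the hidden layer cannot cancel the rotation.** A heuristic picture comes from holding the errors at their residual values for one epoch. The input weights travel round a closed loop. The output weights learn from the hidden activity along that loop, and gain $\eta_k^2\Omega B^T$.

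This gain disturbs the fit. The network corrects the disturbance, and the correction changes $W$ by an amount of the same order. The main task of the proof is to show that the corrections can never cancel the drive. We do this with two identities which force their cumulative effect to grow sublinearly, in any dimension and for $\Omega$ of any rank (Supplementary Note 3).

## Discussion

Several ingredients of our argument are established. Rapidly repeated loops act on a differential equation through their areas [10,11]. Order-dependent terms of second order are known for stochastic gradient descent [12,13]. Reduction to a slow motion along a manifold of solutions is also a standard method [14,15], and such motion has been used to model representational drift [16]. What is new here is the global outcome for feedback alignment: unbounded growth in an explicit direction orthogonal to the feedback.

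Continuous backprop cannot behave in this way. It conserves $W^TW-AA^T$ in any order, and this bounds both weight matrices whenever $WA$ is bounded. The conservation law of feedback alignment fixes $\operatorname{tr}(BW)$ in terms of $A$ but does not bound $W$. It can therefore keep the angle acute without keeping it away from 90°.

Our results are limited to linear networks with one hidden layer and no weight decay. The effect is also slow, requiring of order $\eta^{-2}$ epochs at a constant rate $\eta$. We have not shown that it occurs in deeper or nonlinear networks. Within these limits, shuffling has a function beyond speeding up learning, since it can decide whether the feedback pathway stays aligned at all.

## Methods

**Network and data.** There are $n_i$ inputs, $n_h$ hidden units and $n_o$ outputs. We assume throughout that the $x_i$ are non-zero, that $\Sigma=\sum_ix_ix_i^T$ is invertible, and that $B$ and $T$ have rank $n_o$. We write $E=T-WA$, so the error on example $i$ is $r_i+Ex_i$.

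**Training.** An epoch shows each example for one unit of time. Under *continuous plasticity*, written $N=\infty$, the weights follow equation (1). For finite $N$, each example instead produces $N$ Euler steps of length $1/N$. The case $N=1$ is the usual online algorithm. The state at the start of epoch $k\ge1$ is $z_k=(A_k,W_k)$. The *batch flow* is $\dot A=BE\Sigma$, $\dot W=E\Sigma A^T$.

**Alignment measures.** Norms and inner products are Frobenius. The angle $\theta$ between $W$ and $B^T$ is given by $\cos\theta=\operatorname{tr}(BW)/(\|B\|\|W\|)$. A state is a *solution* if $E=0$. A solution is *aligned* if every eigenvalue of $WB$ has positive real part, which implies $\theta<90°$. This is exactly the condition for batch learning to remove all errors when $W$ is frozen, the test used in Fig. 5c of ref. 1. All our results are analytic.

## Supplementary Note 1. Admissible states

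The letters $c,c',p$ denote positive constants that may change from line to line. Both continuous plasticity and the batch flow satisfy $B\dot W=\dot AA^T$, so both conserve the matrix of ref. 1,

$$C=BW+W^TB^T-AA^T. \tag{4}$$

Call a state *admissible* if $C$ is positive semidefinite. In such a state, for every matrix $Z$ with $n_h$ rows,

$$\langle Z,BWZ\rangle\ge\tfrac12\|A^TZ\|^2,\qquad \|A\|^2\le2\operatorname{tr}(BW)\le c\|W\|. \tag{5}$$

If $B^Tv=0$, the first inequality gives $A^Tv=0$. Thus the range of $A$ lies in the range of $B$.

For any state $z$, define linear maps on $n_o\times n_i$ matrices by

$$\mathcal J_zV=(BV,\,VA^T),\qquad \mathcal S_zV=WBV+VA^TA. \tag{6}$$

The batch flow is $\dot z=\mathcal J_z(E\Sigma)$, and along it $\dot E=-\mathcal S_z(E\Sigma)$. The eigenvalues of $\mathcal S_z$ are sums of those of $WB$ and $A^TA$, so $\mathcal S_z$ is invertible near every aligned solution.

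**Lemma 1.** *Let $\epsilon_0$ be half the $n_o$-th singular value of $T$. In an admissible state with $\|E\|\le\epsilon_0$,*

$$\langle BV,B\mathcal S_zV\rangle\ge\langle BV,BWBV\rangle\ge c\|V\|^2/\|W\|^2. \tag{7}$$

*Hence $\|\mathcal S_z^{-1}\|\le c\|W\|^2$, and every admissible solution is aligned.*

*Proof.* The first two expressions differ by $\|BVA^T\|^2$. The $n_o$-th singular value of $WA$ is at least $\epsilon_0$, so that of $A$ is at least $\epsilon_0/\|W\|$. The ranges of $A$ and $B$ therefore coincide, and $\|A^TBV\|\ge\epsilon_0\|BV\|/\|W\|$. Now apply (5). The second inequality in (7) makes $WB$ positive definite in the inner product $\langle Bu,Bv\rangle$, so its eigenvalues have positive real parts. □

We will also use

$$F=\tfrac12\|BW\|^2-\langle BT,A\rangle,\qquad |E|=\|BE\Sigma^{1/2}\|.$$

By (5), $F\ge c(1+\|W\|)^2-c'$ on admissible states. Along the batch flow, $\dot F=-|E|^2$. Under equation (1),

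$$\dot F=-\eta_k\langle BEx,Be\rangle=-\eta_k\langle BEx,Br\rangle-\eta_k\|BEx\|^2. \tag{8}$$

## Supplementary Note 2. The effect of one epoch

In this note $\eta$ is the learning rate of a single epoch that starts at $z$, and $\Delta$ denotes the change over that epoch. We write $O^*(a)$ for a term bounded by $c(1+\|z\|)^pa$, uniformly in the order of the examples. With $1/\infty=0$, put

$$\Gamma=\Omega-\frac1{2N}\sum_iU_iU_i^T. \tag{9}$$

Wherever $\mathcal S_z$ is invertible, define a drift and a corrected state,

$$g(z)=(0,\Gamma B^T)-\mathcal J_z\mathcal S_z^{-1}(\Gamma B^TA),\qquad \tilde z=z+\mathcal J_z\mathcal S_z^{-1}E. \tag{10}$$

The corrected state is a first-order version of the projection used in refs 14 and 15. We call $dz/ds=g(z)$ the *slow equation*. It says that, for some matrix $V$,

$$\dot A=BV,\qquad \dot W=VA^T+\Gamma B^T,\qquad \dot WA+W\dot A=0. \tag{11}$$

**Lemma 2.** *If $\eta(1+\|z\|)^2$ is sufficiently small, then*

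$$\Delta z=\eta\mathcal J_z(E\Sigma)+O^*(\eta^2),\qquad \Delta E=-\eta\mathcal S_z(E\Sigma)+O^*(\eta^2). \tag{12}$$

*If also $\mathcal S^{-1}=O^*(1)$ at both ends of the epoch, then*

$$\Delta\tilde z=\eta^2g(z)+O^*(\eta\|E\|^2+\eta^3). \tag{13}$$

*Proof.* The right side of (1) has degree three, so the state moves by $O^*(\eta)$ during the epoch. Let $D(t)=\eta\int_0^tex^T$, let $D$ be its final value, and let $\Lambda=\int dD(t)\,D(t)^T$. For finite $N$, read these integrals as left-endpoint sums. Since $A(t)=A+BD(t)$, we have exactly

$$\Delta z=\mathcal J_zD+(0,\Lambda B^T),\qquad \Delta E=-\mathcal S_zD-\Lambda B^TA-\Delta W\Delta A. \tag{14}$$

During example $i$, $ex^T=U_i+Ex_ix_i^T+O^*(\eta)$. It follows that $D=\eta E\Sigma+O^*(\eta^2)$ and

$$\Lambda=\eta^2\Big(\sum_{j<i}U_iU_j^T+\tfrac12\big(1-\tfrac1N\big)\sum_iU_iU_i^T\Big)+O^*(\eta^2\|E\|+\eta^3).$$

Because $\sum U_i=0$, the symmetric part of the first sum is $-\frac12\sum U_iU_i^T$. The bracket therefore equals $\Gamma$. These estimates give (12).

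In the following combination, the terms of (14) that contain $D$ cancel:

$$\Delta z+\mathcal J_z\mathcal S_z^{-1}\Delta E=\eta^2g(z)+O^*(\eta^2\|E\|+\eta^3).$$

The left side differs from $\Delta\tilde z$ by $\Delta(\mathcal J\mathcal S^{-1})(E+\Delta E)$. By the resolvent identity and (12), this is $O^*\big((\eta\|E\|+\eta^2)(\|E\|+\eta^2)\big)$. Since $\eta^2\|E\|\le\eta\|E\|^2+\eta^3$, equation (13) follows. □

## Supplementary Note 3. Growth under the slow equation

Here $N=\infty$, $P=BW$ and $\Theta=B\Omega B^T$. The signs $\approx$ and $\gtrsim$ denote equality and inequality up to an additive term that decays exponentially in $s$.

**Lemma 3.** *Let $(A(s),P(s))$, $s\ge0$, be a continuous, piecewise smooth curve which, together with its derivative, grows at most polynomially. Suppose that*

$$\dot P\approx\dot AA^T+\Theta,\qquad \dot PA+P\dot A\approx0,\qquad PA\approx BT,\qquad P+P^T\approx AA^T+C, \tag{15}$$

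*where $C$ is constant and positive semidefinite. Then $A$ is bounded and $\|P-s\Theta\|\le c(1+s)^{3/4}$.*

*Proof.* The last two relations give

$$\langle A,BT\rangle\approx\langle A,PA\rangle\gtrsim\tfrac12\|AA^T\|^2\ge\|A\|^4/(2n_h),$$

so $A$ is bounded.

Let $M=\dot AA^T$ be the network's correction, with symmetric and antisymmetric parts $M_+$ and $M_-$. Our first identity is

$$\|M\|^2+\langle\Theta,M\rangle\approx\langle\dot P,M\rangle=\langle\dot PA,\dot A\rangle\approx-\langle P\dot A,\dot A\rangle .$$

It yields $-\langle\Theta,M\rangle\gtrsim\|M\|^2+\frac12\|A^T\dot A\|^2$, so $M$ is bounded. By cyclicity of the trace,

$$\|M_-\|^2-\|M_+\|^2=-\operatorname{tr}(M^2)=-\operatorname{tr}\big((A^T\dot A)^2\big)\le\|A^T\dot A\|^2.$$

Combining the last two inequalities,

$$-\langle\Theta,M\rangle\gtrsim\tfrac32\|M_-\|^2. \tag{16}$$

Now put $R=P-s\Theta$, so that $\dot R\approx M$. Our second identity is

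$$\frac12\frac d{ds}\|R\|^2\approx\langle P,M\rangle-s\langle\Theta,M\rangle\approx\frac d{ds}\langle BT,A\rangle-s\langle\Theta,M\rangle .$$

Let $\mu(s)=\int_0^s\|M_-\|^2$ and $\Phi(s)=\int_0^s\mu$. Integrating, and using (16) and the bound on $A$, we obtain

$$\|R\|^2\ge3\int_0^su\,\|M_-(u)\|^2du-c=3(s\mu-\Phi)-c. \tag{17}$$

On the other hand, the symmetric part of $R$ is bounded. By Cauchy–Schwarz, its antisymmetric part has norm at most $c+\sqrt{s\mu}$. Since $\mu\le cs$,

$$\|R\|^2\le s\mu+c(1+s). \tag{18}$$

Equations (17) and (18) give $2s\Phi'\le3\Phi+c(1+s)$. For $s\ge1$ this means $(s^{-3/2}\Phi)'\le cs^{-3/2}$, so $\Phi\le cs^{3/2}$. Then $s\mu=s\Phi'\le cs^{3/2}$, and (18) completes the proof. □

A trajectory of the slow equation that starts at an admissible solution satisfies (15) exactly. The growth hypothesis, which served only to absorb errors, is then unnecessary. The bounds on $A$ and $M$ confine the trajectory to a compact set of admissible solutions on each bounded interval. By Lemma 1 it exists for all $s\ge0$. The constant in Lemma 3 is uniform over bounded sets of such starting points.

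## Supplementary Note 4. The order decides whether alignment survives (Proof #1)

**Theorem 1.** *Let plasticity be continuous and the initial state admissible. Let $\eta_k=\eta k^{-\alpha}$, with $\eta>0$ and $1/2\le\alpha<1$. Then $W_kA_k\to T$ for every sequence of orders, and the following hold.*

*(a) If $\alpha=1/2$ and the order is fixed, then $A_k$ is bounded and equation (3) holds. If $\Omega\neq0$, then $\cos\theta_k=O(1/\log k)$.*

*(b) If, in case (a), $\Omega$ is invertible and $C=0$, then $\|A_k\|=O(1/\log k)$. Moreover, all eigenvalues of $E\mapsto\mathcal S_{z_k}(E\Sigma)$ have real part $O(1/\log^2k)$.*

*(c) If $\alpha>1/2$, then $z_k$ converges to an aligned solution. The same is true almost surely if $\alpha=1/2$ and the orders are independent and uniformly random.*

The admissible initial states include the case $C=0$ treated in ref. 1, and also $A=0$, $W=B^T$. Neither $\eta$ nor the residuals need be small, and the inputs need not be white. In the proof, $\ell=\log(k+2)$.

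*Proof.* We first bound the weights, then the error, and then pass to the slow equation.

**Lemma 4.** *We have $\|z_k\|\le c\ell$, with $c$ independent of the orders, and $\liminf\|E_k\|=0$.*

By (8), $\dot F\le\eta_k\|Br\|^2/4$, so the weights exist for all time. Let $w_k$ be the maximum of $1+\|W\|$ up to the end of epoch $k$. Then $w_k^2\le c\sqrt k$, and so $\eta_kw_k\to0$.

Let $q_k$ be the integral of $\|Ex\|^2$ over epoch $k$. By (5), $\|\dot E\|\le c\eta_kw_k\|e\|$. Throughout the epoch, therefore,

$$\|E(t)-E_k\|\le c\eta_kw_k(1+\sqrt{q_k}). \tag{19}$$

If $E(t)$ is replaced by $E_k$, the first term on the right of (8) integrates to zero, because $\sum U_i=0$. Hence

$$\Delta F\le c\eta_k^2w_k(1+\sqrt{q_k})-2c'\eta_kq_k\le c\eta_k^2w_k-c'\eta_kq_k.$$

The last step uses Young's inequality and the boundedness of $\eta_kw_k$. We sum over epochs, noting that $F$ rises by at most a constant within any one of them. This gives

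$$w_k^2+\sum_{j\le k}\eta_jq_j\le c\Big(1+w_k\sum_{j\le k}\eta_j^2\Big)\le c(1+w_k\ell).$$

Thus $w_k\le c\ell$, and (5) bounds $A_k$. Also $\sum_{j\le k}\eta_jq_j\le c\ell^2$, whereas $\sum_{j\le k}\eta_j$ grows as a power of $k$. So $\liminf q_k=0$. Since the inputs span, (19) gives $\liminf\|E_k\|=0$.

**Lemma 5.** *We have $\|E_k\|=O(\eta_k\ell^p)$.*

Choose $\epsilon_1>0$ so that $|E|\le\epsilon_1$ implies $\|E\|\le\epsilon_0$. If $k$ is large and $|E_k|\le\epsilon_1$, then (12) and (7), with $V=E_k\Sigma$, give

$$|E_{k+1}|\le(1-c\eta_k\ell^{-2})|E_k|+\eta_k^2\ell^p.$$

For large $k$ this preserves the condition $|E|\le\epsilon_1$. By Lemma 4, the condition therefore holds from some epoch onwards. Iterating from $\lfloor k/2\rfloor$ to $k$,

$$|E_k|\le\epsilon_1\exp(-ck^{1-\alpha}\ell^{-2})+c'\eta_k\ell^{p+2}.$$

This proves Lemma 5, and with it $W_kA_k\to T$.

Lemmas 1 and 2 now apply for all $k$ beyond some $k_0$. They give

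$$\tilde z_{k+1}-\tilde z_k=\eta_k^2g_k(z_k)+O(\eta_k^3\ell^p),\qquad \tilde z_k-z_k=O(\eta_k\ell^p),\qquad g_k(z_k)=O(\ell^p), \tag{20}$$

where $g_k$ is the drift for the order used in epoch $k$.

For (a), place $\tilde z_k$ at time $s_k=\sum_{j=k_0}^{k-1}\eta_j^2=\eta^2\log k+O(1)$, and interpolate linearly. By (4) and (11), the position $z_k$ and velocity $g(z_k)$ satisfy (15) exactly, apart from a defect $BE_k$ in the third relation. By (20), the position and velocity of the interpolated curve on $(s_k,s_{k+1})$ differ from these by $O(k^{-1/2}\ell^p)$. This is exponentially small in $s_k$, and the curve and its derivative grow at most polynomially in $s$.

Lemma 3 therefore applies. Multiplying its conclusion by a left inverse of $B$ gives (3). Since $2\operatorname{tr}(BW)=\|A\|^2+\operatorname{tr}C$ is bounded, the estimate for $\cos\theta_k$ follows.

For (b), write $A_k=BX_k$, so that $W_kB\,X_k\to T$. By (3), $W_kB/\log k$ tends to the invertible matrix $\eta^2\Omega B^TB$. Hence $X_k=O(1/\log k)$. When $C=0$,

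$$0\le\langle BV,B\mathcal S_zV\rangle=\tfrac12\|A^TBV\|^2+\|BVA^T\|^2\le c\|A\|^2\|V\|^2.$$

With $V=E\Sigma$, this bounds the symmetric part of $E\mapsto\mathcal S_z(E\Sigma)$ in the inner product belonging to $|\cdot|$. It therefore bounds the real parts of the eigenvalues.

For (c), the increments in (20) are absolutely summable if $\alpha>1/2$. If $\alpha=1/2$, the remainders are still summable. The drift is linear in $\Omega$, and $\Omega$ has mean zero under a uniform order because reversal changes its sign. Thus the partial sums of

$$\sum_k\eta_k^2\,g_k(z_k)\,\mathbf 1\{\|E_k\|\le\epsilon_0\}$$

form a martingale. By Lemmas 1 and 4, its increments are bounded by $c\ell^p/k$ with non-random constants. It is bounded in $L^2$ and converges almost surely. In both cases $\tilde z_k$ converges, and hence so does $z_k$. The limit is an admissible solution, which is aligned by Lemma 1. □

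Equation (3) also holds column by column. If a hidden unit has feedback vector $b$ with $\Omega b\ne0$, its outgoing weights tend to the direction $\Omega b$, which is perpendicular to $b$.

## Supplementary Note 5. Constant learning rates (Proof #2)

In this note and the next, $\eta_k=\eta$. We first identify the slow equation as the limit of training. Batch convergence for this architecture is known [1,2], but we include a short argument for the form that we need.

**Lemma 6.** *The batch flow from an admissible state $z^*$ converges to an admissible solution $z(0)$, with the same $C$ and no larger $F$. Fix $N$ and an order. Suppose that the trajectory $z(s)$ of the slow equation consists of aligned solutions for $0\le s\le s_2$. Then, as $\eta\to0$ and $z_1\to z^*$,*

$$z_{\lceil s/\eta^2\rceil}\to z(s)$$

*uniformly on compact subsets of $(0,s_2]$. With independent uniform orders, the same holds in probability with $\Omega$ replaced by zero.*

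*Proof.* Since $\dot F=-|E|^2$, the batch trajectory is bounded and $|E|^2$ is integrable. Its derivative is bounded, so $E\to0$. By (7) the decay is eventually exponential, so the weights converge.

Fix a small $\delta>0$. By (12), the epochs form a consistent one-step scheme for the batch flow. For small $\eta$ and $\|z_1-z^*\|$, they therefore reach the $\delta$-neighbourhood of $z(0)$ within $O(1/\eta)$ epochs. The corresponding slow time tends to zero, so we may restart the count there.

Take a thin compact tube around the slow trajectory, in which the eigenvalues of $WB$ have positive real parts. Let $H(z)$ be the positive definite solution of $HWB+(WB)^TH=I$. It depends smoothly on $z$, and $2\langle V,H\mathcal S_zV\rangle\ge\|V\|^2$. The function $\mathcal E=\operatorname{tr}(E^THE\Sigma)$ is comparable to $\|E\|^2$. If the tube is thin enough, (12) gives

$$\Delta\mathcal E\le-\eta\|E\Sigma\|^2+c(\eta^2\|E\|+\eta\|E\|^3+\eta^4)\le-c'\eta\mathcal E+c\eta^3.$$

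For up to $\lceil s_2/\eta^2\rceil$ epochs inside the tube, it follows that

$$\|E_k\|\le c(\delta+\eta),\qquad \sum_k\eta\|E_k\|^2\le c(\delta^2+\eta).$$

By (13), $\tilde z_k$ is then an Euler scheme for the slow equation with step $\eta^2$, initial error $O(\delta)$ and total defect $O(\delta+\eta)$. Grönwall's inequality keeps $\tilde z_k$ and $z_k$ within $O(\delta+\eta)$ of the slow trajectory. In particular, they do not leave the tube. Now let $\delta\to0$.

Reshuffling adds to the defect a martingale with increments $O(\eta^2)$, stopped on leaving the tube. By Doob's inequality its maximum is $O(\eta)$ in $L^2$, so the same argument applies. □

**Theorem 2.** *Let plasticity be continuous and the order fixed, with $\Omega\ne0$. For every $\epsilon\in(0,1)$ there is a $\delta>0$ with the following property. If $0<\eta\le\delta$ and $\|z_1\|\le\delta$, then $|\cos\theta_k|\le\epsilon$ outside a set of epochs of upper density at most $\epsilon$.*

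The initial state need not be admissible, so small random weights are covered.

*Proof.* We need a bound on $A$ that holds for all time.

**Lemma 7.** *There is an $a_0$ such that $\|A_k\|\le a_0$ for all $k$, whenever $\eta,\|C\|,\|A_1\|\le1$.*

During an example, let $h=Ax$. Since $\|A^Th\|\ge\|h\|^2/\|x\|$, there are fixed $c_1,c_2>0$ with

$$\frac d{dt}\|A\|^2=\eta\big(2\langle h,By\rangle-\|A^Th\|^2-h^TCh\big)\le\eta(c_1-c_2\|h\|^4).$$

The equation for $W$ is linear given $A$, so neither matrix blows up. Within an example, $\dot A=\dot hx^T/\|x\|^2$, and $\|A\|^2-\|h\|^2/\|x\|^2$ is constant. Define $h_0$ and $h_1$ by

$$c_2h_0^4=(m+1)c_1,\qquad h_1^2=h_0^2+mc_1\max_i\|x_i\|^2.$$

Within an example, $\|h\|$ decreases whenever it is at least $h_0$.

Suppose that $\|h\|>h_1$ at some time in an epoch. The same was then true at the start of that example. Either $\|h\|$ stays above $h_0$ for the whole example, or it ends at or below $h_0$. In both cases $\|A\|^2$ falls by at least $\eta mc_1$. Each other example adds at most $\eta c_1$, so $\|A\|$ does not increase over the epoch.

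Otherwise, $\|h\|\le h_1$ throughout the epoch, and example $i$ changes $A$ by at most $2h_1/\|x_i\|$. Every $Ax_i$ is then bounded by a fixed constant at the end of the epoch. So is $A$, because the inputs span. Lemma 7 follows by induction.

By Lemma 7 and (4), $\operatorname{tr}(BW_k)$ is uniformly bounded. Hence there is a $w^*$ such that $\|W_k\|>w^*$ implies $|\cos\theta_k|\le\epsilon$. Call an epoch *low* if $\|W_k\|\le w^*$.

Let $\mathcal K$ be the compact set of states with $C=0$, $\|A\|\le a_0$ and $\|W\|\le w^*$. The batch limits of these states are uniformly bounded, since $F$ does not increase. By Supplementary Note 3, there is an $s_1\ge1$ such that every slow trajectory from such a limit has $\|W(s)\|\ge w^*+1$ for all $s\ge s_1$. Set $s_2=3s_1/\epsilon$.

We claim that, for small $\delta$, no low epoch follows another at a lag between $s_1/\eta^2$ and $s_2/\eta^2$. If not, take counterexamples with $\delta\to0$. Their values of $C$ tend to zero. Along a subsequence, the states at the earlier low epoch therefore converge to a point of $\mathcal K$. Lemma 6, applied at that point, gives a contradiction.

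Finally, cover the low epochs by disjoint blocks of $\lfloor s_2/\eta^2\rfloor$ epochs, starting each block at the first low epoch not yet covered. Each block contains at most $s_1/\eta^2+1$ low epochs. For small $\eta$, their upper density is at most $\epsilon$. □

## Supplementary Note 6. Discrete updates (Proof #3)

For finite $N$, the matrix $\Gamma$ has a symmetric part and $C$ is no longer conserved. Lemma 3 does not apply, and we use a different argument.

**Theorem 3.** *Let $1\le N<\infty$ and let the order be fixed, with $\Omega$ invertible. For every $\epsilon\in(0,1)$ there are $s,\delta>0$ with the following property. If $0<\eta\le\delta$ and $\|z_1\|\le\delta$, then at epoch $\lceil s/\eta^2\rceil$ we have $\|E\|\le\epsilon$, and $WB$ has a non-zero eigenvalue with argument in $(\pi/2-\epsilon,\pi/2)$.*

Invertibility of $\Omega$ requires $n_o$ to be even. When $n_o=2$, the two eigenvalues are conjugate, so the conclusion gives $\cos\theta\le2\sin\epsilon$. The theorem makes no claim about later epochs.

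*Proof.* Follow the slow equation from the batch limit of the zero state, on the maximal interval $[0,s^*)$ on which it consists of aligned solutions. By Lemma 6, it suffices to show that the spectrum of $WB$ leaves the sector $|\arg\lambda|\le\pi/2-\epsilon$ at some $s\in(0,s^*)$. Suppose that it does not.

Write $B=QG$, with $G=(B^TB)^{1/2}$ and $Q^TQ=I$. Both the batch flow from zero and (11) keep the columns of $A$ and $W^T$ in the range of $Q$. The state is therefore determined by $X=Q^TA$ and $P=GWBG^{-1}$. In this note, put

$$Y=GT,\qquad \Theta=G\Omega G,\qquad \Psi=\frac1{2N}\sum_iGU_iU_i^TG.$$

Equation (11) becomes

$$PX=Y,\qquad \dot P=\dot XX^T+\Theta-\Psi,\qquad P+P^T=XX^T-2s\Psi. \tag{21}$$

The matrix $\Psi$ is positive definite, because a vector annihilated by every $U_i^T$ is annihilated by $\Omega$. The rows of $X=P^{-1}Y$ stay in the row space of $Y$. Using an orthonormal basis of that space, we may take $X$ and $Y$ to be square and invertible.

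First we show that $s^*=\infty$. From (21),

$$\tfrac12\|XX^T\|^2=\langle X,Y\rangle+s\langle X,\Psi X\rangle,\qquad \frac d{ds}\Big(\tfrac12\|P\|^2-\langle Y,X\rangle\Big)=\langle P,\Theta-\Psi\rangle.$$

On bounded intervals these relations bound $X$, then $P$, and also $P^{-1}=XY^{-1}$. Together with the sector assumption, they confine the trajectory to a compact set of aligned solutions. Hence $s^*=\infty$.

Next we find the size of $X$. Let $u$ be a unit left singular vector of $X$, with singular value $\sigma$. Since $\|Pu\|\le\|Y\|/\sigma$,

$$u^TPu=\tfrac12\sigma^2-s\,u^T\Psi u\le\min\{\sigma^2/2,\ \|Y\|/\sigma\}\le c.$$

Over an orthonormal basis of such vectors these numbers sum to $\operatorname{tr}P>0$, so each is also bounded below. Every $\sigma^2$ is therefore comparable to $s$ for large $s$. It follows that $P=O(s^{-1/2})$ and $XX^T=2s\Psi+O(s^{-1/2})$.

Equation (21) also gives

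$$\dot XX^{-1}=(\dot P+\Psi-\Theta)(XX^T)^{-1},\qquad \dot P=-P\dot XX^{-1}.$$

Thus $\|\dot P\|\le cs^{-3/2}(\|\dot P\|+1)$, and so $\dot P=O(s^{-3/2})$. The matrix $Z=s^{-1/2}P^{-1}=s^{-1/2}XY^{-1}$ and its inverse are bounded for large $s$, and

$$\dot Z=-\frac1{2s}\Theta\Psi^{-1}Z+O(s^{-5/2}).$$

Since $\Theta\Psi^{-1}$ is invertible, integration shows that $\int_1^sZ(u)\,du/u$ is bounded. However, the eigenvalues of $Z$ lie in the same sector and are bounded away from zero. So $\operatorname{tr}Z\ge c>0$, and the trace of the integral diverges. This is a contradiction. □

## Supplementary Note 7. Data sets with non-zero area

Show a unit input three times in succession. Give it residuals of length $\nu>0$ that point at 0°, 120° and 240° in one output plane. These residuals sum to zero, and contribute $\frac{\sqrt3}4\nu^2J$ to $\Omega$, where $J$ is the quarter turn in that plane. Since the three $U_i$ sum to zero, there are no cross terms with other examples.

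Now let $2\le n_o\le n_i$. Take the standard basis as inputs, replace one of them by such a triple, and give all other examples zero residual. This yields $\Omega\neq0$ for any $m\ge n_i+2$. If $n_o$ is even, then $n_o/2$ triples in orthogonal output planes yield an invertible $\Omega$ for any $m\ge n_i+n_o$. The map $T$ can be chosen freely in both constructions. The entries of $T$ and $\Omega$ are rational functions of the data. Each property therefore holds, together with our assumptions on the data, for almost every data set of the stated size.

For a concrete case, take $n_i=n_h=n_o=2$ and $B=T=I$, with one triple for each basis input. Then

$$\Sigma=3I,\qquad \Omega=\tfrac{\sqrt3}2\nu^2J,\qquad \sum_iU_iU_i^T=3\nu^2I.$$

The batch flow from zero ends at $W=2^{-1/3}I$, in perfect alignment. Under reshuffling, the slow trajectory is $A=aI$, $W=a^{-1}I$, where $a$ is the positive root of $a^2/2-1/a=3\nu^2s/(2N)$. Its angle is 0° for every $s$ and every $N$. If the same six examples are instead repeated in order, Theorem 3 shows that a small enough learning rate takes the angle arbitrarily close to 90°, even with a single update per example.
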